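# A Short Proof of the Stability of Graph Scattering Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph scattering transforms represent network data through a cascade of fixed wavelet filters and absolute values. Gama, Bruna and Ribeiro showed that these representations are stable to relative perturbations of the graph that obey a structural constraint, with a first-order constant that does not depend on the graph. Their proof expands each perturbed filter in a noncommutative power series.

We give a proof that needs no expansion. An admissible perturbation of size $\varepsilon$ is a dilation of the graph plus a residual of order $\varepsilon^2$. The mean value inequality controls the dilation, and Parseval's identity controls the residual. The resulting bound holds for every $\varepsilon$ and has an explicit second-order term. For small $\varepsilon$ and at least two nodes, it gives the original inequality with no remainder. An example shows that these two conditions cannot be dropped.

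## 1 Introduction

Scattering transforms are convolutional architectures whose filters are designed in advance, which makes it possible to prove that they tolerate deformations of the domain [1]. For network data the domain is a graph, and a deformation replaces its shift operator $S$ by a nearby matrix $\hat S$. The main theorem of Gama, Bruna and Ribeiro [2, Theorem 1] bounds the effect on the graph scattering transform (GST) $\Phi$ by

$$
\|\Phi(S,x)-\Phi(\hat S,x)\|\le \varepsilon C\,\Gamma\,\|x\|,
\qquad
\Gamma:=\frac1B\Big(\sum_{\ell=0}^{L-1}\ell^2(B^2J)^\ell\Big)^{1/2}. \tag{1}
$$

Here $\varepsilon$ measures the perturbation, $L$ and $J$ count layers and scales, $B$ is the upper frame bound, and $C$ is the integral Lipschitz constant of the wavelets.

What [2] establishes is (1) up to an $O(\varepsilon^2)$ term, for a fixed graph and fixed wavelets. That term appears in its Proposition 2 and is omitted afterwards. Most of the work lies in that proposition. Its proof expands every power of $\hat S$, diagonalizes the error matrix, resums two double series into divided differences, bounds those, and then estimates three separate terms.

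Our contribution is to replace this computation by a comparison with one intermediate matrix, a scalar multiple $tS$ of the original operator. This matrix has the same eigenvectors as $S$ and lies within $\varepsilon^2\|S\|$ of $\hat S$. On a graph with $N$ nodes we obtain

$$
\|\Phi(S,x)-\Phi(\hat S,x)\|\le\Big(\frac{\varepsilon C}{\sqrt N}+2K\|S\|\,\varepsilon^2\Big)\Gamma\,\|x\|, \tag{2}
$$

where $K$ is an ordinary Lipschitz constant of the wavelets, which is automatically finite. This contains the result of [2]. It also gives (1) exactly as written when $N\ge2$ and $7K\|S\|\varepsilon\le C$. If one allows neither a remainder nor a restriction on $\varepsilon$, then (1) is false.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 describes the perturbation model (Sec. 4.1) and states the bounds for a wavelet (Prop. 1), a coefficient (Prop. 2) and the whole transform (Theorem 1). Section 5 gives the counterexample and Section 6 concludes. The complete proof is in Appendices A–C and relies on none of the cited results.

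## 2 Related work

Stability of graph scattering was studied before [2] by Zou and Lerman [3] and by Gama, Ribeiro and Bruna [4], with bounds that involve the size or the spectral gap of the graph. The relative perturbation model and the structural constraint also appear in [5], for graph neural networks. Parada-Mayorga and Ribeiro [6] treat general algebraic filters through Fréchet derivatives. Both [5] and [6] work to first order, with an unspecified remainder.

The ingredients used below are known separately. The exact dilation $\hat S=(1+\varepsilon)S$ is the standard motivation for integral Lipschitz filters [7, 8]. Writing the error matrix as a scalar plus a small part is a step in [2], where it is done inside the series expansion. The propagation of errors through the layers is the usual telescoping argument, as in [2, 4].

Our estimate of the residual is the classical argument that Lipschitz functions of normal matrices are Lipschitz in the Frobenius norm [9, 10], and we include its two-line proof. Koke and Kutyniok [11] prove Frobenius-norm stability of graph scattering with Lipschitz filters. Applied directly to $\hat S-S$, such an estimate puts $K\|S\|$ in the first-order term, so it does not give the constant $C$ in (1).

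The point of this note is to remove the dilation *before* applying the wavelet. The Lipschitz estimate is then needed only at second order, where its factor $\sqrt N$ cancels against the norm of the averaging operator.

## 3 Graph scattering transforms

We use the setting of [2]. Vectors carry the Euclidean norm and matrices the operator norm.

### 3.1 Network data

A graph on $N$ nodes is described by a graph shift operator (GSO) $S$, such as its adjacency matrix or Laplacian. A signal is a vector $x\in\mathbb R^N$. As in [2], GSOs are normal, so $S=V\operatorname{diag}(\lambda_i)V^{\mathsf H}$ with $V$ unitary. A scalar function $h$ defines the filter $H(S)=V\operatorname{diag}(h(\lambda_i))V^{\mathsf H}$.

### 3.2 Graph wavelets and graph scattering transforms

The wavelets $h_1,\dots,h_J$ are analytic functions. They form a frame on both the original and the perturbed graph, meaning that

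$$
A^2\|x\|^2\le\sum_{j=1}^J\|H_j(S)x\|^2\le B^2\|x\|^2
$$

and likewise for $\hat S$. We only need the consequence $\|H_j(S)\|,\|H_j(\hat S)\|\le B$.

Let $T_jz=|H_j(S)z|$, with the absolute value taken entrywise, and let $U=N^{-1}\mathbf 1^{\mathsf T}$ be the average over the nodes. A path $p=(j_1,\dots,j_\ell)\in\{1,\dots,J\}^\ell$ has the coefficient

$$
\phi_p(S,x)=U\,T_{j_\ell}\cdots T_{j_1}x,
$$

and the empty path has the coefficient $Ux$. The GST $\Phi(S,x)$ is the vector of the coefficients of all paths of length $0\le\ell\le L-1$.

## 4 Stability to perturbations

### 4.1 Perturbation model

In [2] the two graphs are first aligned by a permutation matrix $P$ that minimizes $\|P^{\mathsf T}\hat SP-S\|$. Filters and absolute values commute with relabeling, and $U$ ignores it, so $\Phi(P^{\mathsf T}\hat SP,x)=\Phi(\hat S,Px)$. As in [2], we therefore take $P=I$, with the signal relabeled along with the graph. The perturbations considered are

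$$
\hat S=S+E^{\mathsf H}S+SE,\qquad \|E\|\le\varepsilon/2,\qquad \|E-mI\|\le\varepsilon|m|, \tag{3}
$$

where $m$ is an eigenvalue of $E$ of largest modulus. The last inequality is the structural constraint $\|E/m-I\|\le\varepsilon$. In [2] the size condition is phrased as $d(S,\hat S)\le\varepsilon/2$, where $d$ is the least norm of an error matrix, and is then applied to $E$ itself. Appendix D covers the reading in which $E$ need not attain that least norm.

### 4.2 Stability of graph wavelets

Let $\Omega$ be a compact set of frequencies, inside the domain of the wavelets, that contains the eigenvalues of $\hat S$ and the points $s\lambda$, for $\lambda$ an eigenvalue of $S$ and $s\in[1-\varepsilon,1+\varepsilon]$. The wavelets are assumed *integral Lipschitz*:

$$
|\lambda h_j'(\lambda)|\le C. \tag{4}
$$

We use (4) only on $\Omega$. Let $K$ bound both $|h_j'|$ and the Lipschitz constant of $h_j$ on $\Omega$, for all $j$, and put

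$$
\kappa=K\|S\|.
$$

This adds no hypothesis, because analytic functions are Lipschitz on compact sets. For a fixed graph, one $\Omega$, and hence one $\kappa$, serves for all small $\varepsilon$. For example, if $S$ is symmetric, the wavelets are defined on $\mathbb R$ and $\varepsilon\le1$, we may take $\Omega=[-2\|S\|,2\|S\|]$ and $K=\max_j\max_\Omega|h_j'|$.

**Proposition 1 (Wavelet bound).** *Let the GSOs $S,\hat S$ satisfy (3) and let the wavelets satisfy (4). Then, for every $j$,*

$$
\|H_j(S)-H_j(\hat S)\|\le\delta:=\varepsilon C+2\sqrt N\,\kappa\,\varepsilon^2 .
$$

This is [2, Proposition 2] with an explicit remainder. The term $\varepsilon C$ comes entirely from rescaling the eigenvalues.

### 4.3 Stability of the graph scattering transform

A path of length $\ell$ passes through $\ell$ filters, and each contributes one error.

**Proposition 2 (Coefficient bound).** *Under the hypotheses of Proposition 1, and with upper frame bound $B$, every path $p$ of length $\ell$ satisfies*

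$$
|\phi_p(S,x)-\phi_p(\hat S,x)|\le\frac{\delta}{\sqrt N}\,\ell B^{\ell-1}\|x\|.
$$

Summing over the paths gives the main result.

**Theorem 1 (GST stability).** *Let the GSOs $S,\hat S$ satisfy (3). Let $\Phi$ have $L$ layers and $J$ wavelets that satisfy (4) and have upper frame bound $B$. Then, with $\Gamma$ as in (1),*

$$
\|\Phi(S,x)-\Phi(\hat S,x)\|\le\Big(\frac{\varepsilon C}{\sqrt N}+2\kappa\varepsilon^2\Big)\Gamma\,\|x\|.
$$

*In particular, if $N\ge2$ and $7\kappa\varepsilon\le C$, then*

$$
\|\Phi(S,x)-\Phi(\hat S,x)\|\le\frac{\varepsilon C}{B}\Big(\sum_{\ell=0}^{L-1}\ell^2(B^2J)^\ell\Big)^{1/2}\|x\|.
$$

The first-order constant is at most $C\Gamma$ on every graph, which is the conclusion of [2]. The remainder involves neither the number of nodes nor a spectral gap. For instance, normalized adjacency matrices and normalized Laplacians of undirected graphs have $\|S\|\le2$. For these, and for wavelets defined on $\mathbb R$, inequality (1) holds on a range of $\varepsilon$ determined by the wavelets alone, for all $N\ge2$ at once.

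## 5 An example

We show that neither condition in the second part of Theorem 1 can be deleted. This section plays no role in the proof.

Take $L=J=2$, $h_1(\lambda)=e^{-\lambda^2}$ and $h_2=1-h_1$. On every symmetric GSO these form a frame with $A=1/\sqrt2$ and $B=1$. They satisfy (4) on $\mathbb R$ with $C=2/e$, and $\Gamma=\sqrt2$.

*The restriction on $\varepsilon$.* Fix $0<\varepsilon\le1/2$ and set $a_1=\varepsilon/2$ and $a_2=(1-\varepsilon)\varepsilon/2$. Consider the four-cycle with edge weight $w>0$:

$$
S=w\begin{pmatrix}0&Q\\Q&0\end{pmatrix},\qquad Q=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad E=\operatorname{diag}(a_1,a_2,a_1,a_2).
$$

Then (3) holds with $m=a_1$. The matrix $\hat S$ has the same block form, with $Q$ replaced by $\hat Q=(1+a_i+a_k)_{i,k}$. Since $\det\hat Q=-(a_1-a_2)^2\ne0$, it is invertible.

The graphs are optimally aligned. Indeed, $\|\hat S-S\|\le2w\varepsilon\le w$, and a symmetry of the cycle leaves this norm unchanged. Any other permutation places a zero on an edge of $S$, which gives a norm of at least $w$.

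Let $x=(1,-1,1,-1)^{\mathsf T}$. Since $Sx=0$, we have $\Phi(S,x)=(0,1,0)$. As $w\to\infty$, every eigenvalue of $\hat S$ tends to infinity in modulus. Hence $H_1(\hat S)\to0$, $H_2(\hat S)\to I$ and $\Phi(\hat S,x)\to(0,0,1)$.

The left side of (1) thus tends to $\sqrt2$, while the right side equals $(4\varepsilon/e)\sqrt2<\sqrt2$. Since $\varepsilon$ can be arbitrarily small, no larger graph-independent constant repairs (1), and neither does a graph-independent $O(\varepsilon^2)$ term.

*The restriction on $N$.* Take $N=1$, $S=1$, $E=-\varepsilon/2$ and $x=1$. The left side of (1) is

$$
\sqrt2\,\big(e^{-(1-\varepsilon)^2}-e^{-1}\big)=\Gamma\big(\varepsilon C+\varepsilon^2/e+O(\varepsilon^3)\big),
$$

which exceeds the right side for all small $\varepsilon>0$.

## 6 Conclusions

Under the structural constraint, a relative perturbation agrees with a dilation up to an error of order $\varepsilon^2$. The stability theorem of [2] therefore follows from a scalar derivative bound, Parseval's identity and telescoping. The same argument makes the second-order term explicit and gives a range of $\varepsilon$ in which it can be omitted.

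## A Proof of Proposition 1: Wavelet bound

Write $h=h_j$ and $H=H_j$. Put $t=1+2\operatorname{Re}m$ and $F=E-mI$. By (3), $|m|\le\varepsilon/2$ and $\|F\|\le\varepsilon^2/2$, so

$$
|t-1|\le\varepsilon,\qquad \|\hat S-tS\|=\|F^{\mathsf H}S+SF\|\le\varepsilon^2\|S\|. \tag{5}
$$

Let $v$ be a unit eigenvector of $S$ with eigenvalue $\lambda$.

*From $S$ to $tS$.* For $s$ between $1$ and $t$,

$$
\Big|\frac{d}{ds}h(s\lambda)\Big|=\big|s\lambda h'(s\lambda)+(1-s)\lambda h'(s\lambda)\big|\le C+\kappa\varepsilon .
$$

The matrices $S$ and $tS$ share an orthonormal eigenbasis, so the mean value inequality gives

$$
\|H(tS)-H(S)\|=\max_\lambda|h(t\lambda)-h(\lambda)|\le\varepsilon C+\kappa\varepsilon^2. \tag{6}
$$

*From $tS$ to $\hat S$.* Every eigenvalue $\mu$ of $\hat S$ satisfies $|h(\mu)-h(t\lambda)|\le K|\mu-t\lambda|$. By Parseval's identity in an orthonormal eigenbasis of $\hat S$, and then by (5),

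$$
\|(H(\hat S)-H(tS))v\|=\|H(\hat S)v-h(t\lambda)v\|\le K\|\hat Sv-t\lambda v\|=K\|(\hat S-tS)v\|\le\kappa\varepsilon^2 .
$$

This holds for each of the $N$ vectors of an orthonormal eigenbasis of $S$. The operator norm is at most the Frobenius norm, so

$$
\|H(\hat S)-H(tS)\|\le\sqrt N\,\kappa\varepsilon^2. \tag{7}
$$

Add (6) and (7), and use $1+\sqrt N\le2\sqrt N$. ∎

## B Proof of Proposition 2: Coefficient bound

Let $\hat T_jz=|H_j(\hat S)z|$. The absolute value is nonexpansive, so $T_j$ and $\hat T_j$ are $B$-Lipschitz. They fix $0$, and Proposition 1 gives $\|T_jz-\hat T_jz\|\le\delta\|z\|$.

In $T_{j_\ell}\cdots T_{j_1}x$, replace the maps $T$ by $\hat T$ one at a time. At the $k$th replacement the input has norm at most $B^{k-1}\|x\|$, and the later maps amplify the error by at most $B^{\ell-k}$. Each replacement therefore moves the result by at most $\delta B^{\ell-1}\|x\|$, and

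$$
\|T_{j_\ell}\cdots T_{j_1}x-\hat T_{j_\ell}\cdots\hat T_{j_1}x\|\le\delta\,\ell B^{\ell-1}\|x\|. \tag{8}
$$

Apply $U$, whose norm is $N^{-1/2}$. ∎

## C Proof of Theorem 1: GST stability

There are $J^\ell$ paths of length $\ell$. By Proposition 2,

$$
\|\Phi(S,x)-\Phi(\hat S,x)\|^2\le\frac{\delta^2}{N}\sum_{\ell=0}^{L-1}J^\ell\ell^2B^{2\ell-2}\|x\|^2=\frac{\delta^2}{N}\,\Gamma^2\|x\|^2 .
$$

Since $\delta/\sqrt N=\varepsilon C/\sqrt N+2\kappa\varepsilon^2$, this is the first claim. If $N\ge2$ and $7\kappa\varepsilon\le C$, then $\delta/\sqrt N\le(1/\sqrt2+2/7)\,\varepsilon C\le\varepsilon C$, which is the second. ∎

## D Variants of the hypotheses

These remarks are not needed for Theorem 1. They cover other formulations found in, or allowed by, [2].

*A graph-dependent average.* The supplement of [2] allows $U$ to depend on the graph, with norm at most $B_U$ and $\|U(S)-U(\hat S)\|\le\varepsilon_U$. By (8) and $\|T_{j_\ell}\cdots T_{j_1}x\|\le B^\ell\|x\|$, each coefficient then moves by at most $(\varepsilon_UB^\ell+B_U\delta\ell B^{\ell-1})\|x\|$. Squaring and summing over the paths gives [2, Theorem 2], with $\delta=\varepsilon C+O(\varepsilon^2)$ in place of $\varepsilon C$.

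*An error matrix that is not of least norm.* Suppose that $d(S,\hat S)\le\varepsilon/2<1/2$, and that the structural constraint holds for some error matrix $E$ whose norm is not specified. As in the proof in [2], let $E$ be normal with $m$ real. We may assume $S\ne0$. All optimal alignments give the same value of $\|\hat S-S\|$, and $\hat S-S=2mS+F^{\mathsf H}S+SF$ with $\|F\|\le\varepsilon|m|$. Hence

$$
2|m|(1-\varepsilon)\|S\|\le\|\hat S-S\|\le2\,d(S,\hat S)\|S\|\le\varepsilon\|S\|.
$$

Since $\|E\|=|m|$, condition (3) holds with $\varepsilon/(1-\varepsilon)$ in place of $\varepsilon$. Theorem 1 gives the same first-order bound, and again gives (1) for $N\ge2$ and all small $\varepsilon$.

*A perturbed operator that is not normal.* This can only occur when $S$ is not symmetric. Suppose that the filters are defined by power series $h_j(\lambda)=\sum_kh_{j,k}\lambda^k$, as in the proof in [2], with radius of convergence greater than $r=(1+\varepsilon)\|S\|$. Take $K=\max_j\sum_kk|h_{j,k}|r^{k-1}$. The standard telescoping bound $\|\hat S^k-(tS)^k\|\le kr^{k-1}\|\hat S-tS\|$ and (5) then give (7), even without the factor $\sqrt N$. The rest of the proof is unchanged.
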